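# Which bases make penalised sieve GMM consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalised sieve GMM expands an unknown function in an orthonormal basis and places a concave penalty on the coefficients. We show that in nonlinear moment restriction models the basis decides whether the global minimiser is consistent. Consider fixed, point-identified models with a Lipschitz moment function and finitely many nonzero coefficients, estimated over a fixed ball with $k\to\infty$ and $k=o(n)$ basis terms. The estimator is consistent for all such models and all admissible tuning sequences if and only if the basis functions tend to zero in $L^1$. The Hermite, Laguerre and Haar bases satisfy this condition. Cosines do not, and neither do the orthonormal polynomials of any almost everywhere positive density on a compact interval. Under the condition, the global SCAD or MCP minimiser equals the oracle estimator with probability tending to one, without any eigenvalue assumption. In instrumental regression with a smooth increasing link and a large cosine sieve, the unconstrained Lasso recovers every sparse function if and only if the link is affine. Diverging penalty weights restore consistency for every basis.

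*Key words:* Generalized method of moments, global minimiser, oracle property, orthogonal polynomials, sieve method, sparsity

*JEL classification:* C13, C14, C26

## 1 Introduction and examples

We study the moment restriction

$$\mathbb E[m(V,\alpha^\intercal X,g(Z))]=0, \tag{1.1}$$

in which $m$ is known, $\alpha$ is a long vector and $g$ is an unknown function. Dong, Gao and Linton [8] expand $g=\sum_j\beta_j\varphi_j$ in an orthonormal basis and minimise the squared norm of the sample moments plus a folded concave penalty on $(\alpha,\beta)$. They admit any orthonormal basis, and offer the Hermite, Laguerre, Legendre, trigonometric and Chebyshev systems as choices. Their oracle theorem concerns a local minimiser. Their global result, which follows Fan and Liao [10], rests on a separation condition that is much stronger than identification (see Section 3.1).

Suppose that the model is identified and that $g$ is exactly sparse in the basis being used, so that approximation plays no role. Does it still matter which basis this is? It does. The global minimiser is consistent for all such models exactly when

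$$\mathbb E|\varphi_j(Z)|\to0. \tag{1.2}$$

Of the five systems above, the first two satisfy (1.2) and the last three do not. Three examples show what is involved.

**Example 1.1** (Instrumental regression with a link): Let $\mathbb E[Y-F(g(Z))\mid W]=0$, with $F$ known and increasing. Multiplying the residual by a vector of instruments $\psi(W)$ gives (1.1). An affine $F$ gives nonparametric instrumental regression, and a distribution function gives a model for binary or fractional responses.

**Example 1.2** (An oscillation in place of an intercept): Take $F=\exp$, bounded instruments, $Z$ uniform on $[0,1]$, $\varphi_0=1$ and $\varphi_j(z)=\sqrt2\cos(\pi jz)$. Let $g$ be a cosine polynomial. The average of $e^{8\cos\theta}$ over a period is $e^{c}$ with $c\approx6.06$. Hence the population moments at

$$f_j(z)=g(z)-c+8\cos(\pi jz)$$

tend to zero as $j\to\infty$. The new coefficient is $8/\sqrt2\approx5.66$. If $\beta_0\ge c$, then $f_j$ has a smaller Lasso penalty than $g$.

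**Example 1.3** (Many binary covariates): The same distinction applies to $X$. Standardised indicators $X_j=1_{E_j}/\sqrt{P(E_j)}$ of increasingly rare events satisfy $\mathbb E|X_j|\to0$. Independent balanced signs do not.

Our results concern a fixed distribution and a Lipschitz moment function.

- Theorems 3.1 and 4.1 give the two directions of the characterisation, with general penalty weights. Corollary 4.1 states the equivalence precisely.
- Theorem 3.2 shows that under (1.2) the global minimiser for SCAD-type penalties is the oracle estimator. No form of ill-posedness is excluded, and the number of moments has no upper limit. For the Hermite and Laguerre bases and a bounded Lipschitz constant, the number of basis terms has none either.
- Theorems 4.2 and 4.3 show that cosines fail in standard models once the sieve is large. For the Lasso, every non-affine smooth increasing link fails at some sparse, nearly constant $g$. For SCAD, two nonzero coefficients suffice in a binary response model with a suitable offset.

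The closest econometric work is Chen and Pouzo [6]. They obtain consistency from a slowly growing sieve, from a penalty with compact level sets, or from a convex penalty together with weak lower semicontinuity of the criterion. An unweighted sparsity penalty does not have compact level sets in $L^2$, and the criteria in Section 4 are not weakly lower semicontinuous. Belloni et al. [3] and Caner and Kock [5] obtain rates for regularised GMM under quantitative identification conditions. Zhang and Zhang [19] analyse global minimisers of concave penalised least squares under conditions on the design matrix.

In the inverse problems literature, Daubechies et al. [7] show that $\ell^1$ regularisation of an injective linear problem converges in every orthonormal basis. Burger et al. [4] and Flemming and Gerth [11] require the images of the basis vectors under a linear operator to tend to zero, strongly or weakly. The weak version is automatic for an orthonormal basis. Grasmair et al. [12] treat nonlinear operators that are assumed to be weakly sequentially closed. Our consistency proof follows the compactness argument of [6] and [12]. To our knowledge, what is new is condition (1.2), its necessity, the resulting classification of bases and links, and the global oracle property under identification alone.

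Adcock [2] shows that growing weights are needed in $\ell^1$ interpolation, because high frequencies can alias low ones on the sample points. The failure studied here is different: it occurs in the population and is caused by nonlinearity. Our constructions use two classical ideas. Rapid oscillation acts like randomisation (Young [17]), and a nonlinear function can greatly enlarge the $\ell^1$ norm of a Fourier series (Helson et al. [13]).

Section 2 defines the estimator. Section 3 contains the positive results and Section 4 the negative ones, and Section 5 concludes. Lemmas and proofs are in Appendices A and B.

We write $\|\cdot\|$ for any Hilbert norm, $\|\cdot\|_1$ for the $\ell^1$ norm of a coefficient sequence, $\mathbb E_n$ for a sample average and $x_+$ for $\max(x,0)$. The letter $C$ denotes a generic constant, and "w.p.a.1" means with probability approaching one.

## 2 Estimation procedure

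**Assumption 2.1** *The observations $(V_i,X_i,Z_i)$ are i.i.d. from a law that does not depend on $n$. The sequence $\{\varphi_j\}_{j\ge0}$ is an orthonormal basis of $L^2(\mu)$ for a probability measure $\mu$, and the law of $Z$ is at most $C\mu$. The list of covariates is empty, finite or infinite, with uniformly bounded second moments.*

We collect the two blocks of regressors, the covariates and the variables $\varphi_j(Z)$, in one family $\{D_j:j\in\mathcal I\}$. Fix weights $\omega_j\ge1$; the unweighted penalty has $\omega_j=1$. For $v=(\mathbf a,\mathbf b)$ put

$$\|v\|_\omega=\sum_j\omega_j|v_j|,\qquad f_{\mathbf b}=\sum_jb_j\varphi_j,\qquad m_v=m(V,\mathbf a^\intercal X,f_{\mathbf b}(Z)).$$

For $J\subset\mathcal I$, the vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere. The parameter space is

$$\Theta=\{v:\|v\|_\omega<\infty,\ \|v\|\le B\},$$

with $B>0$ fixed and finite. The true value is $v_0=(\alpha,\beta)$, and $T$ is its support.

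Let $\mathcal I_n$ index the first $p=p(n)$ covariates and the first $k=k(n)$ basis functions, and suppose that every index is eventually included. Let $\Theta_n$ consist of the elements of $\Theta$ supported on $\mathcal I_n$.

To allow arbitrarily many moments, we let $m$ take values in a separable Hilbert space $\mathcal H$. The moments used at sample size $n$ are selected by an orthogonal projection $\Pi_n$, where $\Pi_nh\to h$ for every $h\in\mathcal H$. Define

$$M(v)=\mathbb Em_v,\qquad M_n(v)=\Pi_n\mathbb E_nm_v.$$

For instance, let $\mathcal H=L^2[0,1]$ and let $\Pi_n$ average over $q(n)\to\infty$ equal cells. Then $\|M_n\|^2$ is $q^{-1}$ times a sum of $q$ squared sample moments, which is the form of the criterion in [8].

The estimator $\widehat v=(\widehat\alpha,\widehat\beta)$ is any global minimiser over $\Theta_n$ of

$$Q_n(v)=\|M_n(v)\|^2+R_n(v),\qquad R_n(v)=\sum_j\omega_jP_n(|v_j|), \tag{2.1}$$

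and $\widehat g=f_{\widehat\beta}$. All statements below hold uniformly over the choice of minimiser.

**Assumption 2.2** *The penalty $P_n$ is concave and nondecreasing on $[0,\infty)$, with $P_n(0)=0$. Its level $\gamma_n:=P_n(1)$ satisfies $\gamma_n\to0$ and $n\gamma_n\to\infty$.*

Such a penalty is lower semicontinuous, so a minimiser exists when $m$ is continuous. Two families are of interest.

The $L_r$ *penalties* are $P_n(x)=\gamma_nx^r$ with $0<r\le1$. For the Lasso, $r=1$, we also allow $B=\infty$.

The *flat penalties* are $P_n(x)=\lambda_n^2\rho(x/\lambda_n)$, where $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Here $\rho$ is concave and nondecreasing, vanishes at zero, and equals a positive constant on some half-line $[a,\infty)$ with $a>0$. For large $n$ we have $\gamma_n=\rho(a)\lambda_n^2=\max P_n$. SCAD (Fan and Li [9]), MCP (Zhang [18]) and hard thresholding are flat.

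## 3 Asymptotic theory

### 3.1 Consistency

**Assumption 3.1** *(a) For some $A=A(V)\ge0$,*

$$\|m(V,u,w)-m(V,u',w')\|\le A\,(|u-u'|+|w-w'|),$$

*and $\mathbb EA^2$, $\sup_j\mathbb E[A^2D_j^2]$ and $\mathbb E\|m(V,0,0)\|^2$ are finite. (b) The point $v_0$ belongs to $\Theta$ and is the only zero of $M$ there.*

Part (b) is plain identification. Assumption 3.2 of the working paper [8] asks in addition that the population moments be bounded away from zero outside every $L^2$ neighbourhood of the truth. This cannot hold together with a Lipschitz condition when $\mu$ has a density. To see why, add $\delta1_E/\sqrt{\mu(E)}$ to $g$. The perturbation has norm $\delta$, but by the Cauchy–Schwarz inequality it moves the moments by at most $\delta(C\,\mathbb E[A^21_E(Z)])^{1/2}$. This tends to zero with $\mu(E)$. Global separation must therefore come from the sieve or from the penalty.

**Assumption 3.2** *Either (a) $T$ is finite, or (b) the penalty is the Lasso and $(\sum_{j\notin\mathcal I_n}|v_{0j}|)^2=o(\gamma_n)$.*

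**Assumption 3.3** *Each of the two blocks satisfies one of the following. (a) It contributes $o(n)$ indices to $\mathcal I_n$. (b) Along the block, $D_j/\omega_j\to0$ almost surely and $\mathbb E[A\sup_j|D_j|/\omega_j]<\infty$.*

Assumption 3.3 serves only to transfer population bounds to the sample. Under alternative (b), the number of terms may grow at any rate. The central requirement is the *vanishing condition*

$$\mathbb E|D_j|/\omega_j\to0\quad\text{along each infinite block.} \tag{V}$$

**Theorem 3.1** (Consistency)**.** *Under Assumptions 2.1–2.2 and 3.1–3.3 and condition (V), $\|\widehat v-v_0\|_\omega\to_P0$. In particular, $\|\widehat\alpha-\alpha\|+\|\widehat g-g\|\to_P0$.*

Every basis satisfies (V) if $\omega_j\to\infty$, however slowly. Without weights, the classical bases divide as follows.

**Proposition 3.1.** *Let $Z$ have law $\mu$ and let $\omega_j=1$.*

*(i) The Hermite, Laguerre and Haar bases satisfy (V). The first two also satisfy Assumption 3.3(b) if $A$ is bounded.*

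*(ii) For the cosine and Walsh bases, $\liminf_j\mathbb E|\varphi_j(Z)|>0$. The same holds for the orthonormal polynomials of any density on a compact interval that is positive almost everywhere, including the Legendre and Chebyshev polynomials.*

The first $2^l$ Haar functions and the first $2^l$ Walsh functions span the same space. Condition (V) therefore depends on the coordinates in which the penalty is written, and cannot be read off from the sieve spaces.

### 3.2 Global oracle property

An *oracle estimator* is a minimiser of the unpenalised criterion $\|M_n(v)\|^2$ over the elements of $\Theta$ supported on $T$.

**Theorem 3.2** (Global oracle property)**.** *Let the conditions of Theorem 3.1 hold, with $T$ finite and a flat penalty. Then, w.p.a.1, the global minimisers of (2.1) are exactly the oracle estimators, and each has support $T$.*

Any limit distribution available for the fixed-dimensional oracle estimator thus applies to $\widehat v$. The theorem needs no differentiability, rank or restricted eigenvalue condition. The tuning requirement $\lambda_n\gg n^{-1/2}$ contains no logarithm of the number of moments or regressors.

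## 4 Inconsistency

In this section there are no covariates and $Z$ has law $\mu$. We write $M(f)$ for the population moments at a function $f$.

### 4.1 Necessity of the vanishing condition

If (V) fails, then for some $c\in(0,1]$ the set

$$\mathcal J=\{j:\mathbb E|\varphi_j(Z)|\ge c\,\omega_j\}$$

is infinite. Let $N_{\mathcal J}(k)$ be the number of its elements below $k$.

**Theorem 4.1** (Necessity)**.** *Suppose that (V) fails. There is a model satisfying Assumption 3.1, with $A$ constant and $T$ finite, in which $g\ne0$ is the only zero of $M$ in all of $L^2(\mu)$ and the following holds. For every $\Pi_n$ and every penalty satisfying Assumption 2.2 with $N_{\mathcal J}(k)\gamma_n\to\infty$,*

$$P\big(\|\widehat g-g\|>\|g\|/2\big)\to1.$$

A single model defeats all these penalties. For the unweighted bases in Proposition 3.1(ii), the growth requirement is $k\gamma_n\to\infty$. It holds for every admissible tuning when $k\ge n$.

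**Corollary 4.1** (Characterisation)**.** *Fix the basis, the weights, a sequence $k\to\infty$ with $k=o(n)$, and either an exponent $r$ or a flat shape $\rho$. The following are equivalent.*

*(i) $\mathbb E|\varphi_j(Z)|/\omega_j\to0$.*

*(ii) $\|\widehat g-g\|\to_P0$ in every model satisfying Assumptions 2.1 and 3.1 with $T$ finite, for every tuning sequence satisfying Assumption 2.2.*

The proof of Theorem 4.1 does not use completeness of the basis. It therefore applies also to an orthonormal sequence of covariates, such as the balanced signs of Example 1.3, when $V$ is allowed to contain that sequence.

### 4.2 Instrumental regression with a cosine sieve

The moment function in Theorem 4.1 is built for the purpose. We now take it as given.

**Assumption 4.1** *(a) $Z$ is uniform on $[0,1]$, $\varphi_0=1$, $\varphi_j(z)=\sqrt2\cos(\pi jz)$ and $\omega_j=1$. (b) The moment function is $\{Y-F(S+w)\}\psi(W)$, with $\mathbb EY^2<\infty$, $\|\psi(W)\|\le1$ and $M(g)=0$. The observed offset $S$ is bounded and independent of $W$ given $Z$. (c) $F$ is twice continuously differentiable, and $F'$ is positive and bounded. (d) If $h\in L^2[0,1]$ and $\mathbb E[h(Z)\psi(W)]=0$, then $h=0$.*

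Part (d) is completeness. It holds, for example, if the law of $(Z,W)$ is a Gaussian copula with nonzero correlation and $\psi(W)=1\{W\le\cdot\}\in L^2[0,1]$.

With $H(z,w)=\mathbb E[F(S+w)\mid Z=z]$, we have

$$M(f)=\mathbb E\big[\{H(Z,g(Z))-H(Z,f(Z))\}\psi(W)\big]. \tag{4.1}$$

Since $H(z,\cdot)$ is strictly increasing, $g$ is identified in all of $L^2[0,1]$. Assumption 3.1 therefore holds whenever $\beta\in\Theta$.

**Theorem 4.2** (Lasso)**.** *Let Assumptions 2.1–2.2 and 4.1 hold, with $S=0$ and the Lasso penalty.*

*(i) If $F$ is affine and $k=o(n)$, then $\|\widehat g-g\|\to_P0$ for every cosine polynomial $g$ with $\|g\|\le B$.*

*(ii) Suppose that $F''(w_0)\ne0$ for some $|w_0|<B$, and let $\delta_0>0$. There are $\eta>0$ and a cosine polynomial $g$, with $\|g\|\le B$ and $\sup|g-w_0|\le\delta_0$, such that $P(\|\widehat g-g\|>\eta)\to1$ whenever $k\gamma_n\to\infty$. Neither $g$ nor $\eta$ depends on the instruments or on the error distribution.*

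Thus, when $B=\infty$, $k=o(n)$ and $k\gamma_n\to\infty$, the cosine Lasso recovers every sparse function if and only if $F$ is affine. Part (i) is a sampling version of the linear result in [7], included to complete the equivalence.

The function in part (ii) is smooth. Its Haar coefficients at level $l$ are $O(2^{-3l/2})$, so their absolute sum beyond the first $k$ terms is $O(k^{-1/2})$. Assumption 3.2(b) then holds when $k\gamma_n\to\infty$. If also $k=o(n)$, Theorem 3.1 shows that the Haar Lasso is consistent with the same data and the same tuning. The estimator fails in the basis in which $g$ is sparse, and succeeds in one in which it is not.

**Theorem 4.3** (Flat penalties)**.** *Let $F$ be a distribution function satisfying Assumption 4.1(c), and let $G_0>0$. There are $s_0,B_0>0$ with the following property. For every $g$ with $\sup|g|\le G_0$ and at least two nonzero cosine coefficients, there are $\eta>0$ and a conditional law of $S\in\{-s_0,s_0\}$ given $Z$ such that, under Assumptions 2.1 and 4.1,*

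$$P(\|\widehat g-g\|>\eta)\to1$$

*for every $B\ge B_0$ and every flat penalty with $k\lambda_n^2\to\infty$.*

This covers the logit and probit links. In the proof, a single high-frequency cosine has a lower penalised criterion than every function near $g$.

These failures persist if all instruments receive full weight. Suppose that $\mathbb E[Y-F(S+g(Z))\mid W]=0$ and that $(Z,W)$ has a square integrable density with respect to the product of its marginals. Replace $\Pi_n\psi(W)$ by $q$ uniformly bounded orthonormal instruments, without rescaling. Theorems 4.2(ii) and 4.3 then remain true provided that $q/n=o(\gamma_n)$. This is verified at the end of Appendix B.

## 5 Conclusion

A sparsity penalty with a large sieve regularises all identified Lipschitz moment models with a fixed sparse solution exactly when the basis satisfies (V). In practice, one can use a basis that vanishes in $L^1$ or let the weights diverge, for example $\omega_j=\log(e+j)$.

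The positive results are pointwise in the distribution. They do not cover a support that grows with $n$, which [8] allows, or a growing radius for penalties other than the Lasso. They also give no algorithm for finding the global minimiser. The negative results concern global minimisers over large sieves. They are compatible with the existence of a good local minimiser and with consistency of slowly growing sieves.

## A Lemmas

Concavity, monotonicity and $P_n(0)=0$ give, for $x\ge0$ and $y>0$,

$$\min(1,x/y)P_n(y)\le P_n(x)\le\max(1,x/y)P_n(y). \tag{A.1}$$

Under Assumption 3.1(a), Minkowski's inequality gives $\mathbb E\|m_v\|^2\le C(1+\|v\|_1)^2$. Since $\Pi_n$ is a contraction,

$$\mathbb E\|M_n(v)\|^2\le\|M(v)\|^2+C(1+\|v\|_1)^2/n. \tag{A.2}$$

We say that the *tail property* holds if for every $\epsilon>0$ there is a finite $J\subset\mathcal I$ such that

$$\begin{aligned}
\|M(v)-M(v_J)\|&\le\epsilon\|v\|_\omega&&\text{for all }v\in\Theta,\\
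\|M_n(v)-M_n(v_J)\|&\le\epsilon\|v\|_\omega&&\text{for all }v\in\Theta_n,\text{ w.p.a.1.}
\end{aligned}\tag{A.3}$$

**Lemma A.1.** *Under Assumptions 2.1, 3.1(a) and 3.3 and condition (V), the tail property holds, and $K_n:=\max_{j\in\mathcal I_n}\mathbb E_n[A|D_j|]/\omega_j=O_P(1)$.*

*Proof.* Put $\xi_j=A|D_j|/\omega_j$. For every $L>0$,

$$\mathbb E\xi_j\le L\,\mathbb E|D_j|/\omega_j+P(A>L)^{1/2}(\mathbb E[A^2D_j^2])^{1/2}.$$

Hence $\mathbb E\xi_j\to0$ along each infinite block. Choose a finite $J$ with $\mathbb E\xi_j\le\epsilon/2$ outside $J$.

For a block satisfying Assumption 3.3(a), with $j$ ranging over its indices in $\mathcal I_n$,

$$\mathbb E\max_j|\mathbb E_n\xi_j-\mathbb E\xi_j|^2\le n^{-1}\sum_j\mathbb E\xi_j^2\to0.$$

For a block satisfying Assumption 3.3(b), dominated convergence lets us enlarge $J$ so that $\mathbb E\sup_{j\notin J}\xi_j\le\epsilon/2$ within the block. The law of large numbers then applies to this supremum.

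In both cases $\max_{j\in\mathcal I_n\setminus J}\mathbb E_n\xi_j\le\epsilon$ w.p.a.1. Since $J$ is finite, $K_n=O_P(1)$. Finally,

$$\|m_v-m_{v_J}\|\le\sum_{j\notin J}\omega_j|v_j|\xi_j,$$

which gives (A.3). □

**Lemma A.2.** *Under Assumptions 2.1–2.2 and 3.1–3.2, the tail property implies $\|\widehat v-v_0\|_\omega\to_P0$.*

*Proof.* *Step 1: bounds on the minimiser.* Let $v_{0n}=(v_0)_{\mathcal I_n}\in\Theta_n$. We have $\|M(v_{0n})\|\le C\|v_0-v_{0n}\|_1$, so (A.2) and Assumption 3.2 give $\|M_n(v_{0n})\|^2=o_P(\gamma_n)$. Therefore

$$\|M_n(\widehat v)\|^2+R_n(\widehat v)\le R_n(v_0)+o_P(\gamma_n). \tag{A.4}$$

Let $c_j=\sup_n\omega_jP_n(|v_{0j}|)/\gamma_n$. These numbers are summable: by (A.1) if $T$ is finite, and because $\|v_0\|_\omega<\infty$ for the Lasso. Also $P_n(x)\ge\gamma_nx/B_1$ for $0\le x\le B$, where $B_1=1$ for the Lasso and $B_1=\max(B,1)$ otherwise. So (A.4) implies that $\|M_n(\widehat v)\|\to_P0$ and that, w.p.a.1,

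$$\widehat v\in\mathcal K:=\{v\in\Theta:\|v\|_\omega\le C_0\},\qquad C_0=B_1\Big(1+\sum_jc_j\Big).$$

*Step 2: convergence of each coordinate.* The set $\mathcal K$ is bounded and, by Fatou's lemma, closed under coordinatewise convergence. It is therefore compact in that topology. By (A.3), $M$ is a uniform limit on $\mathcal K$ of the continuous maps $v\mapsto M(v_J)$, so it is continuous on $\mathcal K$.

Fix $\epsilon$ and take $J$ from (A.3). On $\mathbb R^J$, the maps $M_n$ and $M$ have Lipschitz constants that are $O_P(1)$. Moreover, $M_n\to_PM$ pointwise, by the law of large numbers and $\Pi_nh\to h$. The convergence is thus uniform on bounded subsets of $\mathbb R^J$. It follows that, w.p.a.1,

$$\|M(\widehat v)\|\le\|M_n(\widehat v)\|+2\epsilon C_0+o_P(1).$$

Hence $M(\widehat v)\to_P0$. For each $j$ and $\delta>0$, the compact set $\{v\in\mathcal K:|v_j-v_{0j}|\ge\delta\}$ contains no zero of $M$. Therefore $\widehat v_j\to_Pv_{0j}$.

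*Step 3: the tail.* If $v_{0j}\ne0$, then (A.1) gives

$$\omega_j\{P_n(|v_{0j}|)-P_n(|\widehat v_j|)\}\le c_j\gamma_n\big(1-|\widehat v_j|/|v_{0j}|\big)_+=o_P(\gamma_n).$$

If $v_{0j}=0$, the left side is nonpositive. For any finite $J$, (A.4) now yields

$$\sum_{j\notin J}\omega_j|\widehat v_j|\le B_1\sum_{j\notin J}c_j+o_P(1).$$

Thus $\|\widehat v-v_0\|_\omega\le\sum_{j\notin J}(B_1c_j+\omega_j|v_{0j}|)+o_P(1)$. The sum is arbitrarily small for large $J$. □

**Lemma A.3.** *Let Assumptions 2.1–2.2 and 3.1(a) hold, without covariates. Suppose that there are $\eta,c_0>0$ and nonrandom $\mathbf b_n\in\Theta_n$ such that*

*(i) $\|\mathbf b_n\|_1=O(1)$ and $\|M(\mathbf b_n)\|^2=o(\gamma_n)$;*

*(ii) for large $n$, $R_n(\mathbf b)\ge R_n(\mathbf b_n)+c_0\gamma_n$ whenever $\|\mathbf b-\beta\|\le\eta$.*

*Then $P(\|\widehat g-g\|>\eta)\to1$.*

*Proof.* By (A.2) and $n\gamma_n\to\infty$, we have $\|M_n(\mathbf b_n)\|^2<c_0\gamma_n$ w.p.a.1. On this event, $Q_n(\mathbf b_n)<R_n(\mathbf b)\le Q_n(\mathbf b)$ for all $\mathbf b\in\Theta_n$ with $\|\mathbf b-\beta\|\le\eta$. □

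Suppose that $Z$ has law $\mu$, and let $\xi$ be a square integrable random element of a separable Hilbert space. Bessel's inequality, applied to each coordinate of $\xi$, gives

$$\sum_j\|\mathbb E[\varphi_j(Z)\xi]\|^2\le\mathbb E\|\xi\|^2. \tag{A.5}$$

**Lemma A.4.** *Let $Z$ be uniform on $[0,1]$ and $\mathbb E\|\xi\|^2<\infty$. Let $G(z,\theta)$ be measurable and, as a function of $\theta$, even, $2\pi$-periodic, twice continuously differentiable and of mean zero, with $|\partial_\theta^2G|\le C$. Then*

$$\sum_{j\ge1}\|\mathbb E[G(Z,\pi jZ)\xi]\|^2<\infty.$$

*Proof.* Two integrations by parts give $G(z,\theta)=\sum_{l\ge1}h_l(z)\sqrt2\cos(l\theta)$ with $|h_l|\le Cl^{-2}$. In terms of the cosine basis, $G(Z,\pi jZ)=\sum_lh_l(Z)\varphi_{lj}(Z)$. By Minkowski's inequality and (A.5), the square root of the series is at most

$$\sum_l\Big(\sum_j\|\mathbb E[\varphi_{lj}(Z)h_l(Z)\xi]\|^2\Big)^{1/2}\le C(\mathbb E\|\xi\|^2)^{1/2}\sum_ll^{-2}<\infty.\qquad\square$$

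## B Proofs of the main results

**Proof of Theorem 3.1.** Combine Lemmas A.1 and A.2, and note that $\|v\|\le\|v\|_\omega$. □

**Proof of Proposition 3.1.** (i) For the density proportional to $e^{-z^2}$, the orthonormal Hermite polynomials satisfy $|\varphi_j(z)|\le Ce^{z^2/2}$. For the density $e^{-z}$ on $(0,\infty)$, the Laguerre polynomials satisfy $|\varphi_j(z)|\le e^{z/2}$. Both bounds are in Abramowitz and Stegun [1, Section 22.14], and both envelopes are $\mu$-integrable.

In both cases $\varphi_j(z)=O(j^{-1/4})$ at each fixed interior point (Szegő [16, Section 8.22]). This gives Assumption 3.3(b) for bounded $A$, and (V) follows by dominated convergence. A Haar function at level $l$ has $L^1$ norm $2^{-l/2}$.

(ii) The $L^1$ norm is $2\sqrt2/\pi$ for nonconstant cosines and $1$ for Walsh functions. For polynomials, rescale the interval to $[-1,1]$ and call the density $d$. Máté, Nevai and Totik [14] prove that if $d>0$ almost everywhere, then for every measurable $h$,

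$$\int_{-1}^1\frac{|h(z)|}{d(z)^{1/2}(1-z^2)^{1/4}}\,dz\le C\liminf_{j\to\infty}\int_{-1}^1|h(z)\varphi_j(z)|\,dz.$$

Take $h=d$. □

**Proof of Theorem 3.2.** For large $n$ we have $v_0\in\Theta_n$. Put $e_n=\|M_n(v_0)\|$, which is $O_P(n^{-1/2})$ by (A.2).

By Theorem 3.1, w.p.a.1 $|\widehat v_j|\ge a\lambda_n$ for all $j\in T$, so these coordinates carry the maximal penalty. The inequality $Q_n(\widehat v)\le Q_n(v_0)$ then gives

$$\|M_n(\widehat v)\|^2+\sum_{j\notin T}\omega_jP_n(|\widehat v_j|)\le e_n^2. \tag{B.1}$$

Since $e_n^2<\gamma_n$ w.p.a.1, no coordinate outside $T$ reaches $a\lambda_n$ in absolute value. By (A.1), the sum in (B.1) is at least $c\lambda_nU$, where $c=\rho(a)/a$ and $U=\|\widehat v-\widehat v_T\|_\omega$. In particular,

$$U\le e_n^2/(c\lambda_n)=o_P(n^{-1/2}).$$

We also have $Q_n(\widehat v)\le Q_n(\widehat v_T)$ and $\|M_n(\widehat v_T)-M_n(\widehat v)\|\le K_nU$. Hence

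$$c\lambda_nU\le\|M_n(\widehat v_T)\|^2-\|M_n(\widehat v)\|^2\le K_nU(2e_n+K_nU).$$

If $U>0$, this forces $c\lambda_n\le K_n(2e_n+K_nU)=O_P(n^{-1/2})$. That event has probability tending to zero. So, w.p.a.1, every global minimiser has support $T$.

On this event, every $v\in\Theta$ supported on $T$ has $R_n(v)\le R_n(\widehat v)$, and hence $\|M_n(\widehat v)\|\le\|M_n(v)\|$. Thus $\widehat v$ is an oracle estimator. Conversely, any oracle estimator has the same value of $\|M_n\|$ as $\widehat v$ and no larger penalty, so it is a global minimiser. □

**Proof of Theorem 4.1.** *The model.* Choose an integer $s$, and then $\epsilon\in(0,1]$, such that

$$s/8\ge2\sqrt s/c^2+1,\qquad 2\epsilon\sqrt s/c\le B.$$

Put $g=\epsilon\sum_{j<s}\varphi_j$, and let $\sigma(z)\in\{-1,1\}$ satisfy $\sigma g=|g|$.

The map $h\mapsto h-\sigma\langle h,g\rangle/\langle\sigma,g\rangle$ is a continuous projection of $L^2(\mu)$ onto $g^\perp$, and it sends bounded functions to bounded functions. Applying it to a dense sequence of bounded functions and rescaling, we obtain $\psi_1,\psi_2,\ldots$ with $|\psi_l|\le2^{-l}$ whose span is dense in $g^\perp$. Take $V=Z$, $\mathcal H=\ell^2$ and

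$$m(Z,w)=\big((\sigma(Z)w)_+-|g(Z)|,\ w\psi_1(Z),\ w\psi_2(Z),\ldots\big).$$

Assumption 3.1(a) holds with $A=2$, and $M(g)=0$. If $M(f)=0$, the linear coordinates give $f=tg$ for some real $t$. The first coordinate then gives $t_+=1$. So $g$ is the only zero in $L^2(\mu)$.

*A competitor.* For $j\in\mathcal J$ we have $\mathbb E|\varphi_j|\ge c$ and $\omega_j\le1/c$. One of $\mathbb E(\sigma\varphi_j)_+$ and $\mathbb E(-\sigma\varphi_j)_+$ is at least $c/2$. Hence there is a real $t_j$ with

$$\mathbb E(\sigma t_j\varphi_j)_+=\mathbb E|g|,\qquad |t_j|\le2\epsilon\sqrt s/c.$$

The first coordinate of $M(t_j\varphi_j)$ is zero. Applying (A.5) to the others gives $\sum_{j\in\mathcal J}\|M(t_j\varphi_j)\|^2<\infty$. So there is $j_n\in\mathcal J$, with $j_n<k$, such that

$$\|M(t_{j_n}\varphi_{j_n})\|^2\le C/N_{\mathcal J}(k)=o(\gamma_n).$$

Let $\mathbf b_n\in\Theta_n$ be the coefficient vector of $t_{j_n}\varphi_{j_n}$. By (A.1), $R_n(\mathbf b_n)\le2\sqrt s\,c^{-2}P_n(\epsilon)$.

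*The penalty near $g$.* If $\|\mathbf b-\beta\|\le\|g\|/2=\epsilon\sqrt s/2$, then at most $4s/9$ of the indices $j<s$ have $|b_j|<\epsilon/4$. Therefore

$$R_n(\mathbf b)\ge\frac s2P_n(\epsilon/4)\ge\frac s8P_n(\epsilon)\ge R_n(\mathbf b_n)+P_n(\epsilon)\ge R_n(\mathbf b_n)+\epsilon\gamma_n.$$

Lemma A.3 completes the proof. □

**Proof of Corollary 4.1.** Theorem 3.1 shows that (i) implies (ii). If (i) fails, then $N_{\mathcal J}(k)\to\infty$. Tune the penalty so that $\gamma_n=N_{\mathcal J}(k)^{-1/2}$ for large $n$. Assumption 2.2 holds, and Theorem 4.1 contradicts (ii). □

In the remaining proofs we write

$$\bar F(x,t)=\frac1\pi\int_0^\pi F(x+t\cos\theta)\,d\theta.$$

**Proof of Theorem 4.2.** (i) Here $F'$ is constant, and

$$m_{\mathbf b}-m_{\mathbf b_J}=-F'\sum_{j\notin J}b_j\varphi_j(Z)\psi(W).$$

By (A.5), $\|\mathbb E[\varphi_j\psi]\|\to0$. Also

$$\mathbb E\max_{j<k}\|\mathbb E_n[\varphi_j\psi]-\mathbb E[\varphi_j\psi]\|^2\le k/n\to0.$$

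The tail property follows, and Lemma A.2 applies.

(ii) We construct an oscillation whose coefficients have $\ell^1$ norm of order $\sqrt N$. It imitates a function whose coefficients have $\ell^1$ norm at least of order $N$.

*Step 1: the effect of an oscillation.* Put $\Psi(x,t)=F^{-1}(\bar F(x,t))$. This function is $C^2$ on $\mathbb R^2$, with $\partial_x\Psi>0$ and $|\Psi(x,t)-x|\le|t|$. By the implicit function theorem, the equation $\Psi(x,t)=y$ has a unique solution $x=\Gamma(y,t)$, and $\Gamma$ is $C^2$ on $\mathbb R^2$.

Taylor's theorem gives

$$\Psi(w_0,t)=w_0+ct^2+o(t^2),\qquad c=\frac{F''(w_0)}{4F'(w_0)}\ne0.$$

Fix $\delta>0$ such that $3\delta<\min(\delta_0,B-|w_0|)$ and

$$|\Psi(w_0,t)-w_0-ct^2|\le\kappa:=|c|\delta^2/16\quad\text{for }|t|\le2\delta. \tag{B.2}$$

*Step 2: the amplitude.* Let $N$ be a power of two. The Rudin–Shapiro signs $\varepsilon_1,\ldots,\varepsilon_N$ satisfy $|\sum_{l=1}^N\varepsilon_le^{\mathrm il\theta}|\le\sqrt{2N}$ for all real $\theta$ (Rudin [15]). Define

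$$r_1(z)=\frac1{\sqrt{2N}}\sum_{l=1}^N\varepsilon_l\cos(\pi lz),\qquad r_2(z)=r_1(4Nz),$$

$$\Lambda=\delta(r_1+r_2),\qquad g_*=\Psi(w_0,\Lambda).$$

Then $|r_i|\le1$, $\int_0^1r_i=0$ and $\int_0^1r_i^2=1/4$.

For $d\le3$, the frequencies of $r_1^d$ are at most $3N$. Those of any power $r_2^e$ are multiples of $4N$. Hence $\int r_1^dr_2^e=\int r_1^d\int r_2^e$, and so

$$\int r_1r_2=0,\qquad\|r_1r_2\|=\frac14,\qquad\int(r_1+r_2)^2r_1r_2=\frac18.$$

Together with (B.2), this gives $|\langle g_*,r_1r_2\rangle|\ge|c|\delta^2/8-\kappa=\kappa$.

The product $r_1r_2$ has the distinct frequencies $4Nl\pm l'$ for $1\le l,l'\le N$. Each has a coefficient of absolute value $(4\sqrt2N)^{-1}$ in the basis $\{\varphi_j\}$. If $\|f_{\mathbf b}-g_*\|\le2\kappa$, then

$$\kappa/2\le|\langle f_{\mathbf b},r_1r_2\rangle|\le\|\mathbf b\|_1/(4\sqrt2N).$$

Thus

$$\|f_{\mathbf b}-g_*\|\le2\kappa\quad\Longrightarrow\quad\|\mathbf b\|_1\ge2\kappa N. \tag{B.3}$$

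For $j>4N^2$, the function $\Lambda(z)\cos(\pi jz)$ has $4N$ nonzero coefficients, each of absolute value $\delta/(4\sqrt N)$. Their absolute sum is $\delta\sqrt N$. Since $\kappa$ does not depend on $N$, we can fix $N$ so large that

$$2\kappa N\ge|w_0|+\delta\sqrt N+2. \tag{B.4}$$

*Step 3: a sparse target.* Let $g_L$ be the partial sums of the cosine series of $g_*$. The function $g_*$ extends to an even, $2$-periodic $C^2$ function. Hence $g_L\to g_*$ uniformly and $g_L'\to g_*'$ in $L^2$.

Put $x_L=\Gamma(g_L,\Lambda)$, which also has such an extension. Since $\Gamma(g_*,\Lambda)=w_0$, continuity and the chain rule give $x_L\to w_0$ uniformly and $x_L'\to0$ in $L^2$. By Parseval's identity and the Cauchy–Schwarz inequality, the cosine coefficients of a $C^1$ function $h$ have $\ell^1$ norm at most $|\int h|+C\|h'\|$.

We can therefore fix $L$ such that $\sup|g_L-g_*|\le\min(\kappa,\delta)$ and the coefficients of $x_L-w_0$ have $\ell^1$ norm at most $\min(1,\delta)$. Set $g=g_L$, $x=x_L$ and $\eta=\kappa$. Then $\sup|g-w_0|\le3\delta$, and by construction

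$$\bar F(x(z),\Lambda(z))=F(g(z))\quad\text{for all }z. \tag{B.5}$$

*Step 4: the competitor.* Put $f_j(z)=x(z)+\Lambda(z)\cos(\pi jz)$. By (B.5), Lemma A.4 applies to

$$G(z,\theta)=F(g(z))-F(x(z)+\Lambda(z)\cos\theta).$$

With (4.1), it gives $\sum_j\|M(f_j)\|^2<\infty$. For large $n$, choose $j_n$ with $4N^2<j_n<k-4N^2$ and $\|M(f_{j_n})\|^2\le C/k$.

Let $\mathbf b_n$ consist of the first $k$ coefficients of $f_{j_n}$. Only the series of $x$ is truncated. Its coefficients are $O(j^{-2})$, so the uniform truncation error is $O(1/k)$. Hence $\|M(\mathbf b_n)\|^2=O(1/k)=o(\gamma_n)$.

We have $\|\mathbf b_n\|\le|w_0|+3\delta\le B$, so $\mathbf b_n\in\Theta_n$. By (B.4),

$$\|\mathbf b_n\|_1\le|w_0|+1+\delta\sqrt N\le2\kappa N-1.$$

If $\|f_{\mathbf b}-g\|\le\eta$, then $\|f_{\mathbf b}-g_*\|\le2\kappa$, and (B.3) gives $R_n(\mathbf b)\ge R_n(\mathbf b_n)+\gamma_n$. Lemma A.3 completes the proof. □

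**Proof of Theorem 4.3.** Choose $s_0>0$ with $F(G_0-s_0)<1/2<F(s_0-G_0)$. For fixed $x$, dominated convergence gives $\bar F(x,t)\to1/2$ as $t\to\infty$. Fix $t\ge G_0$ such that both numbers $\bar F(\pm s_0,t)$ lie strictly between $F(G_0-s_0)$ and $F(s_0-G_0)$. Put $B_0=t$.

The function $\Delta(x,z)=F(x+g(z))-\bar F(x,t)$ satisfies $\Delta(-s_0,z)<0<\Delta(s_0,z)$. Define

$$P(S=s_0\mid Z=z)=\frac{-\Delta(-s_0,z)}{\Delta(s_0,z)-\Delta(-s_0,z)}.$$

Then $\mathbb E[\Delta(S,z)\mid Z=z]=0$. Consequently,

$$G(z,\theta)=H(z,g(z))-H(z,t\cos\theta)$$

has mean zero in $\theta$, and it satisfies the other conditions of Lemma A.4.

By (4.1) and that lemma, there is $j_n$ with $1\le j_n<k$ such that $f_n(z)=t\cos(\pi j_nz)$ has $\|M(f_n)\|^2\le C/k=o(\gamma_n)$. Its coefficient vector belongs to $\Theta_n$ and has one nonzero entry. For large $n$, its penalty is at most $\gamma_n$.

Let $\eta$ be half the second largest of the numbers $|\beta_j|$. If $\|\mathbf b-\beta\|\le\eta$, two entries of $\mathbf b$ have absolute value at least $\eta$. Thus $R_n(\mathbf b)\ge2\gamma_n$ for large $n$, and Lemma A.3 applies. □

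**Verification for orthonormal instruments.** Let $\chi$ be the density of $(Z,W)$ with respect to the product of its marginals. Put $\xi=\chi(Z,\cdot)$, a square integrable random element of $L^2(P_W)$. For each function $G$ used in the last two proofs,

$$\mathbb E[G(Z,\pi jZ)\mid W=\cdot\,]=\mathbb E[G(Z,\pi jZ)\xi].$$

Lemma A.4 therefore lets us choose $j_n$ so that the conditional mean of the competitor's residual has squared $L^2(P_W)$ norm $O(1/k)$. By Bessel's inequality, the same bound holds for the squared norm of its $q$ population moments. The sampling variances of these moments sum to $O(q/n)$. Hence $\|M_n(\mathbf b_n)\|^2=o_P(\gamma_n)$, which is all that the proof of Lemma A.3 uses about the criterion. □
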